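# Switching Without a Null Set: *Consistency of the Switch Distribution at Every Parameter*

Claude

*Autonomous unpublished manuscript*

## Abstract

The switch distribution of van Erven, Grünwald and de Rooij combines minimax cumulative risk with consistent model selection, but its consistency is known only outside an unspecified null set of parameters. We prove a consistency theorem for a single, given source. It allows dependent data, infinitely many models and non-Bayesian estimators, and it contains the almost-everywhere theorem as a special case. We use it to show that the null set is empty for histograms, for finite lists of nested smooth models, and for every nested sequence of exponential families with bounded statistics and matching conjugate priors. Among irreducible Markov chains of positive entropy, with no bound on the order, it contains exactly one source. These results concern the unmodified method. They do not follow from the consistency of Bayes factors, since switching can fail where Bayes factors succeed. For arbitrary lists of models we give a discounted variant, whose consistency reduces to pairwise comparisons and whose cumulative risk is larger by only $O(\log^2 n)$.

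## 1 Introduction: The Missing Null Set

We consider selection from a countable list of statistical models. Two properties are commonly asked of a method. It should eventually find the smallest model containing the source, if there is one, and it should predict at the minimax rate if there is none. BIC is the standard example of the first property and AIC of the second.

Van Erven, Grünwald and de Rooij (2008, 2012), henceforth EGR, obtained both from the *switch distribution*, a Bayesian mixture over sequences of models. Their risk bounds hold for every source in the class considered. Their consistency theorems (EGR 2008, Theorems 1 and 2) hold only for *almost every* parameter, and the proofs do not say which parameters are left out. By contrast, BIC is consistent at every parameter in standard problems. In this paper we close that gap.

### 1.1 Why the Null Set Matters

The opening example of EGR compares Markov chains with Dirichlet priors. If all orders are allowed and the data are fair coin flips, then the switch posterior of the correct order tends to *zero* (Theorem 10). So the null set can contain the first hypothesis one would want to test.

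Csiszár and Shields (2000) found the same failure for Bayes factors, and one might hope that the two methods always fail together. They do not (Proposition 5). To win a Bayes factor comparison, a rival model must predict better on the whole sample. Under switching, it may suffice that the rival predicts better on recurring stretches of data.

Our main condition rules out such stretches. On every window of time, a rival must either be far from the source or have almost no expected gain over the correct model. The rival may fall under different alternatives on different windows, so the larger models need not converge uniformly.

### 1.2 Organization

Section 2 fixes notation. Section 3 contains the general results, Theorems 1 and 3, with their proofs. Section 4 applies them to exponential families, histograms and Markov chains. Section 5 treats the discounted variant. Section 6 discusses earlier work, and Section 7 lists what remains open. The remaining proofs are in Appendix A.

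## 2 The Switch Distribution and Its Likelihood Ratios

### 2.1 Preliminaries

A *strategy* $q$ assigns to each past $x^{i-1}$ a density $q(\cdot\mid x^{i-1})$, jointly measurably and relative to a fixed $\sigma$-finite measure. We are given a finite or countable list of strategies $p_1,p_2,\dots$, one for each model. The data $X_1,X_2,\dots$ come from a *source* $P$ with conditional densities $p$. Probabilities refer to $P$, and $E_n$ is expectation given $X^n$. Logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences. In almost sure statements, constants and the meaning of "large" may depend on the sample path.

Fix an index $k^*$ and write $p_*=p_{k^*}$. We assume that $p_*(X^n)>0$ almost surely for all $n$. For $0\le s\le t$ put
$$
L_k(s,t)=\prod_{s<i\le t}\frac{p_k(X_i\mid X^{i-1})}{p(X_i\mid X^{i-1})},\qquad
B_k(s,t)=\frac{L_k(s,t)}{L_*(s,t)}.
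$$
The *expected gain* and the *Hellinger loss* of $p_k$ at time $i$ are
$$
g_i(k)=E_{i-1}B_k(i-1,i)-1,\qquad h_i(k)=1-E_{i-1}\sqrt{L_k(i-1,i)}.
$$
Their sums over $s<i\le t$ are $G_k(s,t)$ and $H_k(s,t)$. The conditional densities at time $i$ satisfy
$$
h_i(k)=\tfrac12\int(\sqrt{p_k}-\sqrt p)^2\ \ge\ \tfrac18\|p_k-p\|_1^2. \tag{1}
$$
Since $1+x\le e^x$, the three processes
$$
L_k(s,t),\qquad \sqrt{L_k(s,t)}\,e^{H_k(s,t)},\qquad V_{k,s}(t):=B_k(s,t)\,e^{-G_k(s,t)} \tag{2}
$$
are nonnegative supermartingales in $t\ge s$, starting at 1. Here $e^{-\infty}=0$, and we put $V_{k,s}(t)=1$ for $t<s$. A nonnegative supermartingale $M$ with initial mean $m$ satisfies Ville's inequality $P(\sup M>x)\le m/x$. In particular, it is almost surely bounded.

### 2.2 The Switch Distribution

We recall the construction of EGR. A *switching sequence* is $\sigma=((t_1,k_1),\dots,(t_m,k_m))$ with $0=t_1<\dots<t_m$, and we set $t_{m+1}=\infty$. For $t_j<i\le t_{j+1}$ let $K_i(\sigma)=k_j$. The strategy $q_\sigma$ predicts $X_i$ by $p_{K_i(\sigma)}$, and $L_\sigma,B_\sigma$ are its likelihood ratios as above. A prior $\pi$ on switching sequences gives
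$$
p_{\rm sw}(x^n)=\sum_\sigma\pi(\sigma)q_\sigma(x^n),\qquad
p_{\rm sw}(k,x^n)=\sum_{\sigma:K_{n+1}(\sigma)=k}\pi(\sigma)q_\sigma(x^n).
$$
The posterior of model $k$ is $p_{\rm sw}(k,X^n)/p_{\rm sw}(X^n)$. We say that the switch distribution *identifies $k^*$ at $P$* if the posterior of $k^*$ tends to 1 almost surely. The model of largest posterior is then eventually $k^*$.

A *product prior* has the form
$$
\pi(\sigma)=(1-\rho)\rho^{m-1}\pi_K(k_1)\prod_{j=2}^m\pi_T(t_j\mid t_j>t_{j-1})\,\pi_K(k_j),
$$
where $0<\rho<1$, both $\pi_K$ and $\pi_T$ have full support, and $\sum_k\pi_K(k)k^\beta<\infty$ for some $\beta>0$. An example is the choice $\pi_K(k)\propto1/(k(k+1))$, $\pi_T(t)=1/(t(t+1))$ suggested by EGR. We call it the *default prior*. It meets the prior conditions of all their risk bounds.

## 3 Consistency at a Given Source

### 3.1 Domination by Supermartingales

Under $P$ the ratios $B_k$ are in general not supermartingales. It suffices that they are dominated by supermartingales, up to a factor per switch that the prior can absorb.

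**Theorem 1 (Consistency at a given source).** *Let $\pi$ be any prior with $\pi((0,k^*))>0$. Let $c_k\ge1$ be constants such that $c(\sigma)=\prod_jc_{k_j}$ satisfies $\sum_\sigma\pi(\sigma)c(\sigma)<\infty$. For $k\ne k^*$ and $s\ge0$, let $(M_{k,s}(t))_{t\ge s}$ be a nonnegative supermartingale starting at 1. Suppose that almost surely:*

*(a) $B_k(s,n)\to0$ as $n\to\infty$, for each $k\ne k^*$ and each $s$;*

*(b) for all large $s$, we have $B_k(s,t)\le c_kM_{k,s}(t)$ for all $k\ne k^*$ and $t\ge s$.*

*Then the switch distribution identifies $k^*$ at $P$.*

*Proof.* Since $p_{\rm sw}\ge\pi((0,k^*))p_*$, it suffices to show that
$$
\sum_{\sigma:K_{n+1}(\sigma)\ne k^*}\pi(\sigma)B_\sigma(0,n)\to0. \tag{3}
$$
Let $\Omega_r$ be the event that (b) holds for all $s\ge r$. The union of these events has probability 1, so we may fix $r$ and prove (3) almost surely on $\Omega_r$.

Put $M_{k^*,s}\equiv1$. For each $\sigma$ let $u_j=\max(t_j,r)$ and define
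$$
N_\sigma(n)=L_\sigma(0,r)\prod_{j:u_j<n}M_{k_j,u_j}(n\wedge u_{j+1}),\qquad n\ge r.
$$
Only one factor changes at each step, so $N_\sigma$ is a supermartingale with mean at most 1. On $\Omega_r$ we have $B_\sigma(0,n)\le c(\sigma)N_\sigma(n)/L_*(0,r)$.

Let $F_1\subset F_2\subset\cdots$ be finite sets that exhaust the switching sequences, and put
$$
T_J=\sup_{n\ge r}\sum_{\sigma\notin F_J}\pi(\sigma)c(\sigma)N_\sigma(n).
$$
By Ville's inequality $T_J\to0$ in probability. As $T_J$ decreases, the convergence is almost sure.

A fixed $\sigma$ occurs in (3) for large $n$ only if $k_m\ne k^*$, and then $B_\sigma(0,n)=B_\sigma(0,t_m)B_{k_m}(t_m,n)\to0$ by (a). Hence, on $\Omega_r$, the limit superior of the sum in (3) is at most $T_J/L_*(0,r)$ for every $J$. ∎

Theorem 1 of EGR (2008) is the case in which $P$ is a Bayesian marginal. Their condition bounding the prior mass of the extensions of a switching sequence turns out to be unnecessary.

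**Corollary 2.** *Let $p_*$ be the Bayesian strategy for a prior $w$ on a model $\{P_\theta\}$. Suppose that, given any past, $p_*$ and each other $p_k$ give mutually singular laws for the future. If $\pi((0,k^*))>0$, then the switch distribution identifies $k^*$ at $P_\theta$ for $w$-almost every $\theta$.*

*Proof.* Take $P=\int P_\theta\,dw$. Then $B_k=L_k$, so (b) holds with $c_k=1$, and (a) follows from singularity. An event of $P$-probability 1 has $P_\theta$-probability 1 for $w$-almost every $\theta$. ∎

### 3.2 A Condition on Windows

To reach an individual parameter we have to construct the dominating supermartingales. This is possible under the following condition, which does not involve the switching prior.

**Condition.** Almost surely:

- **(C1)** $-\log L_*(0,n)\le C\log^2n$ for large $n$.
- **(C2)** $B_k(s,n)\to0$ as $n\to\infty$, for each $k\ne k^*$ and each $s$.
- **(C3)** For all large $s$, all $t\in(s,2s]$ and all $k\ne k^*$,
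$$
H_k(s,t)\ge\log^3s\qquad\text{or}\qquad G_k(s,t)\le1/\log^2s. \tag{4}
$$

**Theorem 3 (Consistency at a given source, Part 2).** *Let the source and the strategies be arbitrary. If (C1)–(C3) hold, then the switch distribution with any product prior identifies $k^*$ at $P$.*

*Proof.* By dominated convergence we can choose $\epsilon>0$ such that $c_k=(1+\epsilon)k^\epsilon$ satisfies $\rho\sum_k\pi_K(k)c_k<1$. Then $\sum_\sigma\pi(\sigma)c(\sigma)$ is a convergent geometric series. Define
$$
Z_{k,s}(t)=V_{k,s}(t)+\sum_{r>s}r^{-2}\bigl(1+L_k(s,r\wedge t)\bigr)V_{k,r}(t).
$$
By (2) each term is a supermartingale. The initial value $Z_{k,s}(s)=1+2\sum_{r>s}r^{-2}$ tends to 1 as $s\to\infty$. We verify Theorem 1(b) for $M_{k,s}=Z_{k,s}/Z_{k,s}(s)$.

*Step 1.* We claim that almost surely, for all large $r$, all $s<r$ and all $k$,
$$
H_k(s,r)\ge\log^3(r/2)\quad\Longrightarrow\quad B_k(s,r)\le k^\epsilon r^{-2}\bigl(1+L_k(s,r)\bigr). \tag{5}
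$$
By (2) and Markov's inequality, $\sqrt{L_k(s,r)}\,e^{H_k(s,r)}$ exceeds $k^2r^3$ with probability at most $k^{-2}r^{-3}$. This is summable over $k$ and $s<r$. So for all large $r$, all $s<r$ and all $k$,
$$
L_k(s,r)\le k^4r^6e^{-2H_k(s,r)}. \tag{6}
$$
Since $L_*(0,\cdot)$ is bounded, (C1) gives a constant $A$ with $1/L_*(s,r)\le r^{-2}e^{A\log^2r}$ for large $r$ and all $s<r$. If $k^\epsilon\ge e^{A\log^2r}$, then (5) is immediate. Otherwise $\log k\le(A/\epsilon)\log^2r$. In that case (6) and the hypothesis of (5) give $L_k(s,r)\le e^{-A\log^2r}$ for large $r$, so that $B_k(s,r)\le r^{-2}$. This proves (5).

*Step 2.* Let $s$ be large, $t>s$ and $k\ne k^*$. Call a window $(a,b]\subseteq(s,t]$ *costly* if $b\le2a$ and $H_k(a,b)\ge\log^3a$. Let $r$ be the largest right endpoint of a costly window, or $r=s$ if there is none. Cut $(r,t]$ at $2r,4r,\dots$. None of the pieces is costly, so (C3) gives
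$$
G_k(r,t)\le\eta_s:=\sum_{j\ge0}(\log s+j\log2)^{-2}.
$$
Hence $B_k(r,t)\le e^{\eta_s}V_{k,r}(t)$. If $r>s$, then $H_k(s,r)\ge\log^3(r/2)$ and (5) applies. In either case
$$
B_k(s,t)=B_k(s,r)B_k(r,t)\le e^{\eta_s}k^\epsilon Z_{k,s}(t).
$$
Since $\eta_s\to0$, the right side is at most $c_kM_{k,s}(t)$ for large $s$. ∎

The time $r$ in Step 2 is not a stopping time. This is why $Z_{k,s}$ contains a term for each of its possible values.

The next lemma simplifies the verification of the condition. Put
$$
\varepsilon_i=\sqrt{(\log i)/i},\qquad \ell_s=\lfloor s/\log^{10}s\rfloor .
$$
Call $p_*$ *accurate* if almost surely, for all large $i$, the conditional densities at time $i$ satisfy
$$
|p/p_*-1|\le\varepsilon_i\ \text{ on } S=\{p>0\},\qquad \int_{S^c}p_*\le\varepsilon_i^2. \tag{7}
$$
Call $k$ *far at $s$* if $H_k(s,s+\ell_s)\ge\log^3s$.

**Lemma 4.** *Let $p_*$ be accurate. Then almost surely:*

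*(i) (C1) holds;*

*(ii) (C2) holds for each $k$ with $\liminf_nH_k(0,n)/n>0$;*

*(iii) for all large $s$, (4) holds for all $t\in(s,2s]$ and all $k$ that are far at $s$.*

*Proof.* Let $f=p/p_*-1$. Whenever (7) holds,
$$
\int_Sfp=\int_Sf^2p_*+\int_{S^c}p_*\le2\varepsilon_i^2.
$$
So the product of the factors $e^{-2\varepsilon_i^2}/L_*(i-1,i)$, over the times $i\le n$ at which (7) holds, is a supermartingale. It is bounded and omits only finitely many factors, which gives (i). In (ii), $L_k(s,n)$ decays exponentially by (2), and we apply (i).

For (iii), the case $t\ge s+\ell_s$ is clear. By (1),
$$
g_i(k)\le\int_Sfp_k=\int_Sf(p_k-p)+\int_Sfp\le3\varepsilon_i\sqrt{h_i(k)}+2\varepsilon_i^2.
$$
If $t<s+\ell_s$ and $H_k(s,t)<\log^3s$, the Cauchy–Schwarz inequality now gives $G_k(s,t)\le3/\log^3s+2/\log^9s$. ∎

### 3.3 Consistency of Bayes Factors Is Not Enough

Condition (C3) cannot be dropped, even for two regular models with Bayesian strategies. Let the outcomes be independent normal vectors in $\mathbb R^d\times\mathbb R^{d+1}$ with identity covariance. Model 1 has means $(\theta,0)$, model 2 has means $(0,\eta)$ with $\eta\ne0$, and both carry standard normal priors. Let $P$ have mean zero, so that it lies in model 1 only.

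**Proposition 5.** *In this example (C1) and (C2) hold with $k^*=1$, so Bayes factors are strongly consistent at $P$. But for the default prior and all large $d$, the switch posterior of model 1 does not tend to 1, even in probability.*

## 4 Consistency at Every Parameter

Throughout this section $\pi$ is any product prior.

### 4.1 Example: Smooth Models and Exponential Families

Let $P$ be i.i.d. with density $p>0$. Let $\mathcal S$ be a finite-dimensional space of bounded functions with $P$-mean zero, and let $(\psi_j)$ be an orthonormal basis of $\mathcal S$ in $L^2(P)$. Call a strategy $q$ *efficient with score space $\mathcal S$* if almost surely
$$
\sup_x\Bigl|\frac{q(x\mid X^n)}{p(x)}-1-\frac1n\sum_{i\le n}\sum_j\psi_j(X_i)\psi_j(x)\Bigr|=O(n^{-2/3}). \tag{8}
$$
This is the usual first-order expansion of a maximum likelihood plug-in strategy in a smooth model.

**Lemma 6.** *Let $p_*$ and $p_k$ be efficient with score spaces $\mathcal S_*\subsetneq\mathcal S_k$. Then $p_*$ is accurate, (C2) holds for $k$, and almost surely $\sum_{i>s}|g_i(k)|=O(s^{-1/7})$.*

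Lemmas 4 and 6 give (C1)–(C3) at once for finite lists.

**Corollary 7 (Finite lists).** *Let the list be finite and $p_*$ efficient. Suppose each other $p_k$ either is efficient with a strictly larger score space, or has $\liminf_ih_i(k)>0$ almost surely. Then the switch distribution identifies $k^*$ at $P$.*

For infinite lists, (8) cannot be expected to hold uniformly in $k$. For exponential families no such uniformity is needed. Let $p_0>0$ be a density. Let $\phi_1,\phi_2,\dots$ be functions, each of them bounded, such that $1,\phi_1,\phi_2,\dots$ are linearly independent modulo null sets. Write $\phi=(\phi_1,\dots,\phi_k)$ and $m_0=\int\phi\,p_0$. Let $\mathcal M_k$ be the i.i.d. model with densities
$$
p_\theta=p_0\exp\bigl(\theta\cdot\phi-\Psi_k(\theta)\bigr),\qquad\theta\in\mathbb R^k.
$$
For $p_k$ we allow either of two strategies:

- the Bayesian strategy for the conjugate prior with density proportional to $\exp(\theta\cdot m_0-\Psi_k(\theta))$;
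- the smoothed maximum likelihood strategy, which predicts by the member of $\mathcal M_k$ under which $\phi$ has mean $\hat m_n=(m_0+\sum_{i\le n}\phi(X_i))/(n+1)$.

**Theorem 8 (Exponential families).** *At every $P\in\bigcup_{k\ge1}\mathcal M_k$, the switch distribution identifies the smallest $k^*$ with $P\in\mathcal M_{k^*}$.*

All infinitely many models compete from the first outcome on. Nothing is assumed about the growth of $\sup|\phi_j|$ or about the conditioning of the Fisher information.

### 4.2 Example: Histograms

Let $\mathcal M_k$ consist of the i.i.d. sources on $[0,1]$ whose density is constant on each of $k$ equal bins. Let $p_k$ give a bin $J$ the probability $(N_n(J)+1)/(n+k)$, spread uniformly over $J$. Here $N_n(J)$ counts the first $n$ outcomes that fall in $J$.

**Theorem 9 (Histograms).** *At every $P\in\bigcup_k\mathcal M_k$, including those with bins of probability zero, the switch distribution identifies the smallest $k^*$ with $P\in\mathcal M_{k^*}$.*

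These are the strategies of Theorem 4 in EGR (2008). With the default prior, one and the same method therefore has cumulative risk of the minimax order $n^{1/3}$ on their class of smooth densities, and is consistent without exception.

### 4.3 Example: Markov Chains

Take an alphabet of $a\ge2$ letters and fix $\alpha>0$. We index strategies by their order $k\ge0$, so that order $k$ has position $k+1$ in the list. Let $N_n(w)$ count the occurrences of the word $w$ in $X^n$, and put $N_n(w\cdot)=\sum_bN_n(wb)$. If $w$ consists of the last $k$ letters of $X^n$, then $p_k$ gives the next letter $b$ the probability
$$
\hat p_n(b\mid w)=\frac{N_n(wb)+\alpha}{N_n(w\cdot)+a\alpha}.
$$
For $n<k$ it predicts uniformly. This is the Bayesian strategy for Dirichlet$(\alpha,\dots,\alpha)$ priors.

**Theorem 10 (Markov chains).** *Let $P$ be a stationary irreducible Markov chain of order $k^*$ with positive entropy rate. It may be periodic and may have forbidden transitions.*

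*(a) If $P$ is not the uniform i.i.d. source, then the switch distribution identifies $k^*$ at $P$.*

*(b) If $P$ is the uniform i.i.d. source and $\pi$ is the default prior, then the posterior of $k^*=0$ tends to zero almost surely.*

## 5 Arbitrary Lists and Risk Convergence Rates

Proposition 5 and Theorem 10(b) show that the null set cannot be removed from EGR's theorem under their hypotheses alone. A small change of the method removes both kinds of exception. Fix a product prior and numbers $0\le r_1<r_2<\cdots$, tending to infinity if the list is infinite. Put
$$
v_n(k)=\pi_K(k)(n+1)^{-r_k}p_k(x^n)+e^{-\log^2(n+1)}p_{\rm sw}(k,x^n),\qquad |v_n|=\sum_kv_n(k).
$$
The *discounted switch distribution* $p_{\rm d}$ uses $v_n(k)/|v_n|$ as its posterior and predicts by the corresponding average of the $p_k$.

**Theorem 11 (Discounting).**

*(a) Wherever it is defined,*
$$
p_{\rm d}(x^n)\ge\tfrac12\max\Bigl\{e^{-\log^2(n+1)}p_{\rm sw}(x^n),\ \sup_k\pi_K(k)(n+1)^{-r_k}p_k(x^n)\Bigr\}.
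$$

*(b) Suppose that almost surely $L_*(0,n)\ge n^{-C}$ for large $n$, and $n^{r_{k^*}-r_k}B_k(0,n)\to0$ for each fixed $k\ne k^*$. Then $v_n(k^*)/|v_n|\to1$ almost surely.*

*Proof.* Both discount factors are nonincreasing in $n$, so $\sum_kv_n(k)p_k(x_{n+1}\mid x^n)\ge|v_{n+1}|$. Telescoping gives $p_{\rm d}(x^n)\ge|v_n|/|v_0|=|v_n|/2$, which proves (a).

In (b), there is an $A$ with $v_n(k^*)\ge n^{-A}p(X^n)$ for large $n$. The supermartingales $p_{\rm sw}(X^n)/p(X^n)$ and $\sum_k\pi_K(k)L_k(0,n)$ are bounded. So the second terms of all the $v_n(k)$, together with the first terms for which $r_k>A+1$, sum to $o(v_n(k^*))$. Finitely many first terms with $k\ne k^*$ remain, and each is $o(v_n(k^*))$ by assumption. ∎

By (a), the cumulative Kullback–Leibler risk of $p_{\rm d}$ exceeds that of $p_{\rm sw}$ by at most $\log^2(n+1)+\log2$. All nonparametric cumulative risk bounds of EGR therefore carry over with the same leading constants.

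The pairwise hypothesis in (b) holds whenever $H_k(0,n)$ grows linearly. For $k>k^*$ it also holds whenever $B_k(0,n)$ is bounded. If $r_{k^*+1}>r_{k^*}+C$, it holds for all $k>k^*$ with no assumption on those strategies.

## 6 Relevance and Earlier Work

### 6.1 Earlier Results on Switching

The switch distribution and its product prior are due to EGR (2008, 2012). They draw on algorithms for tracking the best expert (Herbster and Warmuth, 1998). The reduction to (3) is also the first step of EGR's consistency proof, which continues by mutual singularity under the Bayesian marginal. Arguments of that type go back to Doob (1949) and leave a null set; Miller (2023) gives a recent instance for mixture models.

The closest later work is by van der Pas and Grünwald (2018). For two nested exponential families and a single switch, they show that the instantaneous risk is within a factor $\log\log n$ of minimax. For consistency they refer to EGR. We know of no earlier theorem that establishes consistency of the full switch distribution at every parameter.

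### 6.2 Pointwise Consistency of Other Criteria

Csiszár and Shields (2000) proved that BIC is consistent for every irreducible Markov chain with no bound on the order, and van Handel (2011) studied smaller penalties. Csiszár and Shields also showed that the Bayesian order estimator fails at the uniform source. Theorem 10(b) carries their example over to switching. Csiszár (2002) proved consistency of the Bayesian estimator when the order is restricted to $o(\log n)$. Our estimate (10) is an elementary relative of the typicality results in these papers.

These criteria all compare code lengths of the whole sample. Proposition 5 shows why results of that kind do not transfer to switching, and Theorem 3 supplies the additional control.

Two of our tools are borrowed. Bounding likelihood ratios through their square roots, as in (6), is familiar from Barron and Cover (1991) and Walker (2004). Preventing overfitting by penalties $r_k\log n$ with growing $r_k$ is an idea from order estimation (Kieffer, 1993; Gassiat and Boucheron, 2003). Theorem 11 combines it with switching.

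## 7 Conclusion and Future Work

We have replaced the almost-everywhere consistency theorem for the switch distribution by one that can be checked at a given source, and have used it to determine the exceptional set in several standard problems. Three questions remain.

1. Our conditions are sufficient, and (C3) cannot be omitted. We do not have a condition that is both necessary and sufficient.
2. Theorem 8 uses bounded statistics and exact matching of moments. It does not cover the Gaussian-prior estimators or the regression models in Section 5 of EGR (2008).
3. We give no rate for the convergence of the posterior. We expect it to be polynomial for the default prior.

## A Proofs

### A.1 Two Elementary Lemmas

**Lemma 12.** *Let $W_j$ be a random walk from 0 with i.i.d. bounded steps of mean zero and variance $v>0$. There is a $c>0$ such that for all real $x$ and all $m\ge1$,*
$$
P\Bigl(\sum_{j=1}^m(x+W_j)^2\ge cm^2\Bigr)\ge c.
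$$

*Proof.* The sum $Y$ has mean $\sum_j(x^2+vj)\ge vm^2/2$. Since $E(x+W_j)^4\le C(x^2+vj)^2$, Minkowski's inequality gives $EY^2\le C(EY)^2$. Apply the Paley–Zygmund inequality. ∎

**Lemma 13.** *Consider an i.i.d. source on $a$ letters, of which $j$ have positive probability. After $N$ outcomes, the log likelihood ratio of the Dirichlet$(\alpha,\dots,\alpha)$ mixture to the source is almost surely $-D\log N+O(\log\log N)$, where $D=(j-1)/2+\alpha(a-j)$.*

*Proof.* If the letter counts are $N_b$, the mixture probability is a constant times $\prod_b\Gamma(N_b+\alpha)/\Gamma(N+a\alpha)$. Here $j$ counts grow linearly and the others vanish. By Stirling's formula, the probability is within constant factors of $N^{-D}$ times the maximized likelihood. The log ratio of the maximized to the true likelihood is $O(\log\log N)$ by the law of the iterated logarithm (LIL). ∎

### A.2 Proof of Proposition 5

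Let $\Lambda(n)=W_n^2/(2n+2)-\frac12\log(n+1)$ for a standard normal random walk $W$. Then $\log L_1(0,n)$ and $\log L_2(0,n)$ are independent sums of $d$ and $d+1$ independent copies of $\Lambda(n)$. The LIL gives (C1) and (C2).

Let $w_i$ be the posterior of model 2 given $X^{i-1}$. From $\log(1+x)\le x$ we get
$$
E\log\frac{p_{\rm sw}(X^n)}{p_1(X^n)}\le\sum_{i\le n}E[w_ig_i(2)]. \tag{9}
$$
At time $i$, model 1 predicts the first $d$ coordinates by $N(m,vI)$, where $v=1+1/i$ and $m\sim N(0,(i-1)i^{-2}I)$. A Gaussian integral gives
$$
1+g_i(2)=\bigl(v/\sqrt{2v-1}\bigr)^d\exp\bigl(|m|^2/(2v-1)\bigr),
$$
so $Eg_i(2)^2=O(i^{-2})$. If $w_i\to0$ in probability, then the right side of (9) is $o(\log n)$ by Cauchy–Schwarz. We show that for large $d$ the left side is at least $c\log n$ along powers of two.

Let $I_j$ be the set of integers in $(2^j,2^{j+1}]$. Let $\Delta_j$ be the average of $\log B_2(0,\cdot)$ over $I_{j+1}$ minus its average over $I_j$. Given the data up to $n=2^{J+1}$, consider the sequences with one switch-point $\tau_j\in I_j$ for each $j=0,\dots,J$ that use model 2 on $(\tau_j,\tau_{j+1}]$ if $\Delta_j>0$, and model 1 elsewhere. Each has prior mass at least $c^{J+1}/\prod_j|I_j|$, with $c$ independent of $d$. Jensen's inequality for the average over these sequences gives
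$$
\log\frac{p_{\rm sw}(X^n)}{p_1(X^n)}\ge\sum_{j<J}\Delta_j^+-C(J+1).
$$
Now $\Delta_j=\sum_{l\le d}(U_l'-U_l)+U'_{d+1}$, where the $U_l,U_l'$ are independent copies of the same difference of averages for $\Lambda$. Realize $W_n$ as $2^{j/2}\mathsf B(n/2^j)$ for a Brownian motion $\mathsf B$. As $j\to\infty$, that difference converges in $L^1$ to a constant plus the nondegenerate variable
$$
\int_2^4\frac{\mathsf B(u)^2}{4u}\,du-\int_1^2\frac{\mathsf B(u)^2}{2u}\,du .
$$
Khintchine's inequality for the symmetric variables $U'_l-U_l$ gives $\liminf_jE\Delta_j^+\ge c\sqrt d-C$, with constants independent of $d$. For large $d$ this proves the claim. ∎

### A.3 Proofs of Section 4.1

**Proof of Lemma 6.** Given $X^n$, put $f_k=p_k/p-1$ and let $e_k$ be its leading term in (8). Define $f_*$ and $e_*$ likewise. By the LIL all four are uniformly $o(\varepsilon_n)$, so $p_*$ is accurate. The functions $f_k,f_*$ have $P$-mean zero, and $e_k-e_*$ is orthogonal to $e_*$. Hence
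$$
g_{n+1}(k)=\int\frac{f_k-f_*}{1+f_*}\,p=-\int(f_k-f_*)f_*\,p+O(\varepsilon_n^3)=O(\varepsilon_nn^{-2/3}).
$$
This gives the bound on $\sum_{i>s}|g_i(k)|$.

Put $d_i=E_{i-1}\bigl(1-\sqrt{B_k(i-1,i)}\bigr)^2$. Then $E_{i-1}\sqrt{B_k(i-1,i)}=1+(g_i(k)-d_i)/2$. Therefore
$$
\sqrt{B_k(s,n)}\,\exp\Bigl(\tfrac12\sum_{s<i\le n}(d_i-g_i(k))\Bigr),
$$
set to zero once some $g_i(k)$ is infinite, is a supermartingale and is bounded. If $\sum_id_i$ has divergent tails, it follows that $B_k(s,n)\to0$ for large $s$, and hence for all $s$.

Take a unit vector $\psi\in\mathcal S_k$ orthogonal to $\mathcal S_*$, and let $W_n=\sum_{i\le n}\psi(X_i)$. For large $n$,
$$
d_{n+1}\ge c\int(f_k-f_*)^2p\ge cW_n^2/n^2-O(n^{-4/3}).
$$
By Lemma 12, each dyadic block contributes at least $c$ to $\sum_nW_n^2/n^2$ with conditional probability at least $c$. The sum diverges by the conditional Borel–Cantelli lemma. ∎

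**Proof of Theorem 8.** We use two standard facts about minimal exponential families with natural parameter space $\mathbb R^k$.

- The mean map $m(\theta)=\int\phi\,p_\theta$ is a diffeomorphism onto the interior of the convex support of $\phi$ (Barndorff-Nielsen, 1978).
- For $z$ in that interior and $\nu>0$, the density proportional to $\exp\{\nu(\theta\cdot z-\Psi_k(\theta))\}$ is proper, and $m(\theta)$ has mean $z$ under it (Diaconis and Ylvisaker, 1979).

Since $m_0$ is interior, so is $\hat m_n$ almost surely. Thus both strategies are well defined, and under both the predictive mean of $\phi$ is exactly $\hat m_n$.

*Fixed $k$.* The estimate $\hat\theta=m^{-1}(\hat m_n)$ converges almost surely. Put $\delta=\theta-\hat\theta$. The posterior density is proportional to $e^{-(n+1)D(\delta)}$, where $D(\delta)=\Psi_k(\theta)-\Psi_k(\hat\theta)-\delta\cdot\hat m_n$. This function is convex, and $c\min(|\delta|,|\delta|^2)\le D(\delta)\le C|\delta|^2$. So the posterior mean of $|\delta|^2e^{C|\delta|}$ is $O(1/n)$.

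The vector $m(\theta)-\hat m_n=\nabla^2\Psi_k(\hat\theta)\delta+O(|\delta|^2)$ has posterior mean zero, so $\delta$ has posterior mean $O(1/n)$. Also, uniformly in $x$,
$$
p_\theta/p_{\hat\theta}=1+\delta\cdot(\phi-\hat m_n)+O(|\delta|^2e^{C|\delta|}).
$$
Hence the Bayesian prediction is $p_{\hat\theta}(1+O(1/n))$, uniformly in $x$.

For $k\ge k^*$, a Taylor expansion of $p_{\hat\theta}/p$ in $\hat m_n$ and the LIL now give (8), with the score space spanned by the centered $\phi_1,\dots,\phi_k$. For $k<k^*$, the predictions converge to a member of $\mathcal M_k$, so $h_i(k)$ has a positive limit. Lemmas 4 and 6 give accuracy, (C1), (C2), and (C3) for $k<k^*$.

*All $k>k^*$ at once.* Let $\lambda=\log(p/p_{\hat\theta})$, with $\hat\theta$ the estimate in $\mathcal M_{k^*}$ before outcome $i$. Then $p/p_*=1+\lambda+O(\varepsilon_i^2)$ uniformly. The function $\lambda$ is a linear combination of $1,\phi_1,\dots,\phi_{k^*}$, so it has the same mean under $p_k$ as under $p_*$. By (1) and (7),
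$$
g_i(k)=\int\Bigl(\frac p{p_*}-1-\lambda\Bigr)(p_k-p_*)\le C\varepsilon_i^2\bigl(\sqrt{h_i(k)}+\varepsilon_i\bigr)
$$
for all large $i$, uniformly in $k>k^*$. If $t\le2s$ and $H_k(s,t)<\log^3s$, then
$$
G_k(s,t)\le C\varepsilon_s^2\bigl(\sqrt{s\log^3s}+s\varepsilon_s\bigr)=s^{-1/2+o(1)}.
$$
This is (C3), and Theorem 3 applies. ∎

### A.4 Proof of Theorem 9

The source lies in $\mathcal M_k$ exactly when $k^*$ divides $k$. Call the bins of $\mathcal M_{k^*}$ *coarse*, and suppose $j$ of them have positive probability. For $k=mk^*$, Lemma 13 applies with $D=(mj-1)/2+m(k^*-j)$. This increases strictly in $m$, which gives (C2) for multiples of $k^*$.

If $k^*=1$, then $p_*=p$ and $g_i(k)=0$, so (C1) and (C3) are trivial. Assume from now on that $k^*>1$. The LIL shows that $p_*$ is accurate.

If $k$ is not a multiple of $k^*$, some jump of $p$ lies at distance at least $1/(kk^*)$ from all bin boundaries of $\mathcal M_k$. Within that distance of the jump $p_k$ is constant, so $h_i(k)\ge c/k$ for all $i$. Lemma 4 gives (C1) and the rest of (C2).

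It remains to prove (C3). Let $k$ be a multiple of $k^*$ and put $\lambda_k=k/(n+k)$. Given $X^n$, the predicted probabilities of a coarse bin $u$ satisfy
$$
P_k(u)-P_*(u)=(\lambda_k-\lambda_{k^*})\bigl(1/k^*-N_n(u)/n\bigr).
$$
Multiply by $P(u)/P_*(u)$ and sum over $u$. By (7) this gives $g_{n+1}(k)\le2\varepsilon_nk/n$ for large $n$. Hence (4) holds for all multiples $k\le s^{1/3}$.

We show that all other $k$ satisfy $h_{n+1}(k)\ge cn^{-3/4}$ for $s\le n\le2s$ and large $s$. They are then far at $s$. For non-multiples $k\le n^{2/3}$ this was shown above. Two cases remain.

*Any $k>n^{2/3}$.* Choose a coarse bin on which $p$ has a value $v\ne1$, and let $J$ be the union of the bins of $\mathcal M_k$ inside it. Then $J$ is an interval of length $|J|\ge1/(2k^*)$, and
$$
P_k(J)-P(J)=\frac{N_n(J)-nP(J)+k|J|(1-v)}{n+k}.
$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, almost surely $N_n(J)-nP(J)=O(\sqrt{n\log n})$ uniformly over intervals. So $|P_k(J)-P(J)|\ge cn^{-1/3}$, and (1) gives the bound.

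*Multiples with $n^{1/4}\le k\le n^{2/3}$.* Choose $R=\lfloor k/(2k^*)\rfloor$ bins inside a coarse bin of positive probability. They have a common probability $q$ of order $1/k$, and $Rq\le1/2$. Except with probability $e^{-cn}$, their counts total at most $3n/4$.

Reveal these counts one at a time. While the revealed total is at most $3n/4$, the next count is conditionally binomial with variance at least $cn/k$, so its point masses are at most $C\sqrt{k/n}$. With conditional probability at least $1/2$, it therefore differs from $(n+k)q-1$ by at least $c\sqrt{n/k}$. By Azuma's inequality this happens for at least $R/4$ bins, except with probability $Ce^{-ck}$. In that case $\|p_k-p\|_1\ge c\sqrt{k/n}$, and (1) gives the bound. The exceptional probabilities are summable over $n$ and $k\ge n^{1/4}$. ∎

### A.5 Proof of Theorem 10(a)

Write $\mu(w)$ for the stationary probability of a word, and call $w$ *allowed* if $\mu(w)>0$. A *state* is an allowed word of length $k^*$, and $\theta(b\mid u)$ denotes the transition probabilities. Since $P$ is not uniform i.i.d., some state $u_0$ has $\theta(\cdot\mid u_0)$ non-uniform. If $w$ is allowed and ends in the state $u$, then the letters following successive occurrences of $w$ are i.i.d. with law $\theta(\cdot\mid u)$, by the strong Markov property. The LIL therefore shows that $p_*$ is accurate.

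**Two estimates.** Put $\kappa=\lceil\sqrt{\log s}\rceil$ and $\ell=\ell_s$. Almost surely, for large $s$, all words $w$ of length at most $\kappa+1$ and all $0\le n<n'\le2s$,
$$
\bigl|N_{n'}(w)-N_n(w)-(n'-n)\mu(w)\bigr|\le\sqrt{n'-n}\,\log^2s. \tag{10}
$$
Indeed, for a finite irreducible transition matrix $Q$ with Cesàro limit $Q^\infty$, the partial sums of $Q^j-Q^\infty$ are bounded. So $E_r[N_{n'}(w)-N_r(w)]$ is within $C\kappa$ of $(n'-r)\mu(w)$ for every $r\le n'$. The Doob martingale of the count thus has increments at most $C\kappa$. By Azuma's inequality, (10) fails with probability at most $2e^{-c\log^3s}$. This is summable over $w,n,n'$ and $s$.

Second, for every word $w$ of length $j$,
$$
P(X_{n+1}\cdots X_{n+j}=w\mid X^n)\le Ce^{-cj}. \tag{11}
$$
To see this, note that every path of $a^{k^*}+1$ states visits a state with at least two possible successors. Otherwise it would contain a deterministic cycle, and by irreducibility the entropy rate would be zero.

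**Orders $k<k^*$.** Some state $u$ has $\theta(\cdot\mid u)$ different from the stationary law of the next letter given the last $k$ letters of $u$. The predictions of $p_k$ in state $u$ converge to the latter law, so each late visit to $u$ costs Hellinger loss at least $c$. By (10), $H_k(0,n)$ grows linearly and $k$ is far at all large $s$. Lemma 4 gives (C2) and (C3) for these orders.

**Condition (C2) for $k>k^*$.** Lemma 13 gives $\log L_k(0,n)=-D_k\log n+O(\log\log n)$ for $k\ge k^*$. Here $D_k$ is a sum, over the allowed words of length $k$, of positive terms that depend only on the final state. Every state ends at least one allowed word of length $k$. For $k>k^*$ there are more such words than states, because some state has two successors. Hence $D_k>D_{k^*}$, and (C2) follows.

**Condition (C3) for $k^*<k\le\kappa$.** Write $\tilde O(x)$ for a quantity of absolute value at most $s^{o(1)}x$, uniformly over $s\le n\le2s$, over these $k$, and over allowed words $w$ of length $k$. There are $s^{o(1)}$ such words, and each has $\mu(w)\ge s^{-o(1)}$.

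Let $u$ be the final state of $w$. By (10), both $\hat p_n(b\mid w)$ and $\hat p_n(b\mid u)$ equal $\theta(b\mid u)+\tilde O(s^{-1/2})$, and they change by $\tilde O(1/s)$ per step. Define
$$
\Gamma_n(w)=\sum_{b:\theta(b\mid u)>0}\Bigl(\frac{\theta(b\mid u)}{\hat p_n(b\mid u)}-1\Bigr)\bigl(\hat p_n(b\mid w)-\hat p_n(b\mid u)\bigr).
$$
Then $\Gamma_n(w)=\tilde O(1/s)$ and $\Gamma_{n+1}(w)-\Gamma_n(w)=\tilde O(s^{-3/2})$. If $w_n$ denotes the last $k$ letters of $X^n$ and $u$ its final state, then
$$
g_{n+1}(k)=\Gamma_n(w_n)-\sum_{b:\theta(b\mid u)=0}\bigl(\hat p_n(b\mid w_n)-\hat p_n(b\mid u)\bigr)\le\Gamma_n(w_n),
$$
because $N_n(w_n\cdot)\le N_n(u\cdot)$.

Summed over the words $w$ ending in $u$, both $N_n(w\cdot)\hat p_n(b\mid w)$ and $N_n(w\cdot)\hat p_n(b\mid u)$ give $N_n(ub)+\tilde O(1)$. Since $N_n(w\cdot)=n\mu(w)+\tilde O(s^{1/2})$, it follows that
$$
\sum_{w\text{ ending in }u}\mu(w)\bigl(\hat p_n(b\mid w)-\hat p_n(b\mid u)\bigr)=\tilde O(1/s).
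$$
Hence $\sum_w\mu(w)\Gamma_n(w)=\tilde O(s^{-3/2})$.

Cut the range $s\le n<t$ into $O(s^{2/3})$ blocks of length at most $s^{1/3}$, and consider $\sum_n\Gamma_n(w_n)$ over one block. Replacing $\Gamma_n$ by its value at the start of the block costs $\tilde O(s^{2/3}s^{-3/2})$. Replacing the counts of the words by their stationary means then costs $\tilde O(s^{1/6}s^{-1})$, by (10). What remains is $\tilde O(s^{1/3}s^{-3/2})$. Each block thus contributes $\tilde O(s^{-5/6})$, and $G_k(s,t)\le s^{-1/6+o(1)}$. This gives (4).

**Condition (C3) for $k>\kappa$.** We show that all these orders are far at all large $s$. Let $I=(s,s+\ell]$. By (10), every state is visited at least $c\ell$ times in $I$.

By (11) and Borel–Cantelli, for large $s$ no word of length $\lceil\log^2s\rceil$ occurs twice in $X^{2s}$. This includes overlapping occurrences: given the two starting positions, the later occurrence is determined by the letters preceding it. So for $k>\log^2s$ all predictions in $I$ are uniform, and the visits to $u_0$ give $H_k(s,s+\ell)\ge c\ell$.

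Now let $\kappa<k\le\log^2s$. The *context* of a position is the word formed by the $k$ preceding letters. Let $m(w)$ count the positions in $I$ with context $w$, and let $\nu(w)$ count all such positions up to $s+\ell$. Applying (10) and (11) to the last $\kappa$ letters of $w$ gives
$$
\nu(w)\le Cse^{-c\kappa}. \tag{12}
$$
Note that $e^{c\kappa}$ grows faster than any power of $\log s$.

Suppose first that $\theta(b\mid u)=0$ for some state $u$ and letter $b$. By (1) and (12), each visit to $u$ costs at least $\hat p_n(b\mid w)/2\ge ce^{c\kappa}/s$. So $k$ is far.

From now on all transition probabilities are positive. Take consecutive disjoint words $Y_1,\dots,Y_{2J}$ of length $k$ from $X_{s+1}\cdots X_{s+\ell-1}$, with $J\ge s/\log^{13}s$. Given its past, $Y_j$ equals $w$ with probability at least $c\mu(w)$. Call a word of length $k$ ending in $u_0$ *light* if $\mu(w)<\mu(u_0)/(8s)$, and *heavy* otherwise. The counting statements in the next two paragraphs fail with probability at most $\exp(-s^{1-o(1)})$, by Azuma's inequality.

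*Case 1: the light words have total mass at least $\mu(u_0)/2$.* At any time up to $2s$, the light words seen so far have mass at most $\mu(u_0)/4$. So with conditional probability at least $c$, the word $Y_j$ is light and does not occur in the data preceding it. This happens for at least $cJ$ indices $j$. The first occurrence of such a word ends inside $Y_j$ and is followed by a uniform prediction in state $u_0$. Hence $H_k(s,s+\ell)\ge cJ$, and $k$ is far.

*Case 2: the heavy words have total mass at least $\mu(u_0)/2$.* At least $cJ$ of $Y_1,\dots,Y_J$ are heavy. Either half of these repeat an earlier $Y_j$, or the distinct ones have total mass at least $cJ/s$. In the second event, each of $Y_{J+1},\dots,Y_{2J}$ repeats one of them with conditional probability at least $cJ/s$. Either way there are at least $cJ^2/s$ repeats.

With $\gamma=\log^{-27}s$, it follows that $\sum_{w:m(w)\ge2}m(w)\ge4\gamma s$. Words with $m(w)<\gamma\nu(w)$ contribute at most $2\gamma s$ to this sum. By (12), at least $c\gamma e^{c\kappa}$ words therefore satisfy
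$$
m(w)\ge\max\{2,\gamma\nu(w)\}. \tag{13}
$$

Fix a letter $b$. After $j$ visits to $w$, the error in the predicted probability of $b$ is $e_j/(j+a\alpha)$, where $e_j$ is a random walk with centered Bernoulli steps. By (1), the visits to $w$ in $I$ cost at least $c\,\nu(w)^{-2}\sum e_j^2$, where the sum runs over $m=m(w)$ consecutive values of $j$. We claim that for $m\ge2$,
$$
\sum e_j^2\ge cm^2/\log^4s. \tag{14}
$$
For $m\le4\log^2s$ this holds because consecutive values of $e_j$ differ by at least $c$. For a fixed larger $m$ and a fixed time of the first visit, take $\lfloor\log^2s\rfloor$ consecutive runs among the next $m-1$ visits, each of length at least $m/(2\log^2s)$. Lemma 12, applied conditionally to each run, shows that (14) fails with probability at most $e^{-c\log^2s}$. This is summable over $m$, the time of the first visit, $k$ and $s$, which proves the claim for large $s$.

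Every word satisfying (13) thus costs at least $c\gamma^2/\log^4s$. Hence
$$
H_k(s,s+\ell)\ge c\gamma^3e^{c\kappa}/\log^4s\ge\log^3s,
$$
and $k$ is far. Lemma 4 and Theorem 3 complete the proof. ∎

### A.6 Proof of Theorem 10(b)

Let $k_n=\lceil4\log_an\rceil$. The probability that some word of length $k_n$ occurs twice in $X^n$ is at most $n^{-2}$. So almost surely $L_{k_n}(0,n)=1$ for large $n$, and $p_{\rm sw}(X^n)/p(X^n)\ge c/\log^2n$. It suffices to show that $p_{\rm sw}(0,X^n)/p(X^n)$ decays polynomially.

Sequences with $t_m\le\sqrt n$ contribute at most
$$
\Bigl(\sum_\sigma\pi(\sigma)L_\sigma(0,t_m)\Bigr)\max_{s\le\sqrt n}L_0(s,n).
$$
The first factor has mean at most 1 and is therefore finite. The second is at most $n^{-(a-1)/4+o(1)}$ by Lemma 13.

Under the default prior, each ratio $(t_j+1)/(t_{j-1}+1)$ exceeds $y\ge1$ with conditional probability at most $2/y$. Its conditional moment of order $\zeta\in(0,1)$ is thus at most $1+2\zeta/(1-\zeta)$, which is less than $1/\rho$ for small $\zeta$. For such $\zeta$ we get $\sum_\sigma\pi(\sigma)t_m^\zeta<\infty$. By Ville's inequality,
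$$
P\Bigl(\sup_n\sum_{\sigma:t_m>2^j}\pi(\sigma)L_\sigma(0,n)>2^{-j\zeta/2}\Bigr)\le C2^{-j\zeta/2}.
$$
By Borel–Cantelli, the sequences with $t_m>\sqrt n$ contribute $O(n^{-\zeta/4})$. ∎
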